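# Protection Levels That Fall with the Lead Time for Capacity Allocation Problems with Same-Day Urgent Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A protection level policy books each job on the earliest day whose remaining capacity exceeds a preset level. The levels are usually expected to rise with the lead time. We show that this shape can be the wrong one. In our model, urgent jobs must be processed on their day of arrival and routine jobs can be booked within $S$ days. Daily arrivals are independent and identically distributed, and routine demand ranges from almost nothing to more than a day's capacity. Capacity is scarce, but not so scarce that routine jobs should be rejected systematically. Regret is the long-run average cost in excess of an explicit lower bound. Under nondegeneracy conditions, every policy with nondecreasing routine levels has regret at least of order $1/S$. With integer arrivals and no holding costs, levels for future days that drop once, by one unit, have regret exponentially small in $S$. With smooth arrival densities, bounded routine demand and convex holding costs of order $S^{-2}$, the least regret over all policies is $(\mathcal E+o(1))/S^2$ for a Dirichlet eigenvalue $\mathcal E$. A falling curve of protection levels attains this constant.

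---

A clinic that books routine patients in advance has to hold back part of each day for urgent cases. It is natural to hold back a large share of a distant day and to release it as the day approaches. For a single flight leg, this practice is optimal, since a seat is worth more when more time is left to sell it. Erdelyi and Topaloglu (2008) study protection levels indexed by the lead time in a problem where jobs overflow from one day to the next. The levels that they compute also tend to rise with the lead time, and they explain this pattern by the same reasoning.

In this paper, we ask whether anything is lost by insisting on rising levels. We work with the case of their model in which only the lowest priority jobs can usefully wait. When these jobs are patient and compete with the urgent jobs for capacity, rising levels have regret of the wrong order, however they are tuned. Falling levels are nearly optimal, even against policies that use the whole history.

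The reason is that jobs take the earliest available day, so the lead time at which a day fills up measures the backlog. With falling levels, each day is filled once and then stays closed. A long backlog closes days at a long lead time, where little is protected, and this works the backlog down. A fixed table of numbers therefore acts as a feedback controller. With rising levels, every day is reopened as it approaches and is topped up by whichever jobs arrive then. Its final load ignores the backlog unless the calendar runs so low that capacity is wasted.

Several papers study related models. Gerchak, Gupta and Henig (1996) show that a fixed cutoff need not be optimal for elective surgery. The closest work is Truong (2015), who characterizes and efficiently computes an optimal policy in a related model with same-day urgent jobs and advance booking. Her policy responds to the current backlog, whereas we ask what fixed levels can achieve. Kapuscinski and Tayur (2007) study capacity reservation for two classes, and Patrick, Puterman and Queyranne (2008) use approximate dynamic programming for many classes. The monotonicity in time for a single leg goes back to Lee and Hersh (1993). We know of no earlier asymptotic optimality result for the policies of Erdelyi and Topaloglu (2008), or of a lower bound that separates their shapes.

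The orders of regret that we obtain are familiar from queues with a controlled arrival or service rate. Berry and Gallager (2002) and Neely (2007) establish the square root and logarithmic tradeoffs between cost and delay. Kim and Randhawa (2018), Balseiro, Ma and Zhang (2023) and Qu and Varma (2026) study the value of state-dependent arrival control, and the first two show the power of switching between two prices. Ata, Harrison and Shepp (2005) treat Brownian drift control, and the link between such control and eigenvalues is in Holland (1977). We borrow these ideas, but they do not settle our question. A rising policy has $S-1$ routine levels and its daily load does depend on the state, so lower bounds for static prices do not apply to it. A falling policy fixes the load of a day up to $S$ days in advance and cannot revise it.

Our contributions are as follows, under the assumptions in Section 2. 1) For every rising policy, we bound the regret from below by a constant divided by one plus the average backlog. 2) With whole jobs, we show that a single downward step makes the penalty part of the regret exponentially small. 3) With divisible jobs, we find the optimal regret over all policies, including its constant, and attain it with an explicit falling curve. Without holding costs, this curve is a truncated cotangent.

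Section 1 describes the model. Section 2 gives the assumptions and defines the regret. Section 3 treats rising levels. Sections 4 and 5 treat falling levels with whole and divisible jobs. Section 6 concludes.

## 1 CAPACITY ALLOCATION WITH SAME-DAY URGENT JOBS

The daily capacity is $c$ and there are $N\ge2$ priorities. On day $t$, we observe the arrivals $d_t=(d_{1t},\dots,d_{Nt})$. Each job is either rejected or irrevocably booked on one of the days $t,\dots,t+S-1$, where $S\ge2$. We say that day $t+s-1$ has *lead* $s$. Its remaining capacity at the start of day $t$ is $x_{st}$, and we write $y_t=x_{1t}$. The calendar is initially empty.

Rejecting a priority $i$ job costs $b_i$, where $b_1\ge\dots\ge b_N>0$. Processing a job on its day of arrival is free. Jobs with priority $i<N$ are *urgent*, in the sense that booking one on a later day also costs $b_i$. Jobs with priority $N$ are *routine*. Booking one at lead $s$ costs $h_s$, where $0=h_1\le\dots\le h_S\le b_N$. We call these $h_s$ the holding costs and all other costs the penalties.

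The policy with protection levels $\lambda_{is}\in[0,c]$ books

$$u_{is}=\min\Big\{d_{it}-\sum_{r<s}u_{ir},\ \Big[x_{st}-\sum_{j<i}u_{js}-\lambda_{is}\Big]^+\Big\}\tag{1}$$

priority $i$ jobs at lead $s$ and rejects the rest. We abbreviate $\lambda_s=\lambda_{Ns}$ and distinguish three kinds of policies.

- A policy is *plain* if $\lambda_{i1}=0$ for all $i$, and $\lambda_{is}=c$ for $i<N$ and $s\ge2$. It uses the current day in priority order and books only routine jobs ahead.
- A policy is *rising* if $\lambda_2\le\dots\le\lambda_S$. All of its other levels are arbitrary.
- A policy is *falling* if it is plain and $c>\lambda_2\ge\dots\ge\lambda_S$.

By "all policies," we mean all nonanticipating policies, whether or not they have the form (1). Our lower bounds allow fractional levels and fractional decisions.

We use the long-run average $\langle Y_t\rangle=\lim_T T^{-1}\sum_{t=1}^T\mathbb E\{Y_t\}$. Given a policy and any sequence of horizons, we pass to a subsequence along which the countably many averages that we use converge. Our bounds do not depend on the subsequence, so they hold for both the upper and lower limits of the average cost.

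## 2 A LOWER BOUND ON THE AVERAGE COST

We let $d$ be a generic arrival vector and $D_i=d_1+\dots+d_i$. We make the following assumptions.

**(A.1)** The vectors $d_t$ are independent and identically distributed with finite means. The routine demand $d_N$ is independent of the urgent demands, $\mathbb E\{d_N\}<c$, and $\mathbb E\{e^{\theta_0d_N}\}<\infty$ for some $\theta_0>0$.

**(A.2)** The support of $d_N$ contains zero and at least two points larger than $c$.

Suppose that a day starts with capacity $x$ and we use it in priority order. The number of routine jobs left over and the expected urgent penalty are

$$F(x,d)=[D_N-x]^+-[D_{N-1}-x]^+,$$
$$U(x)=\sum_{i<N}(b_i-b_{i+1})\,\mathbb E[D_i-x]^++b_N\,\mathbb E[D_{N-1}-x]^+.$$

The function $F(\cdot,d)$ is nonincreasing and 1-Lipschitz, and $d_N-x\le F(x,d)\le d_N$. The expected change in the backlog is

$$m(x)=\mathbb E\{F(x,d)\}-(c-x).$$

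Its right derivative is $m'(x)=\mathbb P\{D_{N-1}>x\}+\mathbb P\{D_N\le x\}\le1$. Since $m(0)<0<m(c)$, there is a root $x^*\in(0,c)$. We let

$$a=c-x^*,\qquad V=U(x^*),\qquad p=-U'(x^*)/m'(x^*).$$

Thus, $p$ is the marginal urgent penalty caused by making room for one more routine job.

**(A.3)** We have $\mathbb P\{D_{N-1}>x^*\}>0$ and $p<b_N$.

The first condition gives $p>0$, so that capacity is scarce. The second says that making room for a routine job is cheaper than rejecting it. Since $-U'(x^*)\ge b_N\mathbb P\{D_{N-1}>x^*\}$, it also gives $\mathbb P\{D_N\le x^*\}>0$. Therefore, on $[0,c]$,

$$m'\ge\beta_0:=\min\big\{\mathbb P\{D_{N-1}>x^*\},\ \mathbb P\{D_N\le x^*\}\big\}>0.$$

Throughout the paper, we assume (A.1)-(A.3) and one of the following two cases.

**Whole job case.** The capacity and the arrivals are integers, $\mathbb P\{d_N=j\}>0$ for $j=0,\dots,c$, and $x^*$ is a noninteger smaller than $c-1$.

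**Divisible case.** The demand $d_N$ is bounded. Each $D_i$ has a density that is Lipschitz near $x^*$, and the density of $D_N$ is positive at $x^*$.

For example, take $N=2$, $b_1=b_2$, $c=3$ and independent Poisson arrivals, each with mean 2. Then $m(1)<0<m(2)$, and all assumptions of the whole job case hold.

We use $k$ and $C$ for positive constants that may change from line to line. They depend on $c$, the penalties and the arrival distribution, but not on $S$, the holding costs or the policy.

We define $\ell(x)=U(x)+p\,m(x)-V$. Up to an affine function, $\ell$ is a combination of the functions $\mathbb E[D_i-x]^+$ with nonnegative weights, and the weight for $i=N$ is $p$. Hence, $\ell$ is convex and Lipschitz. Since $\ell(x^*)=\ell'(x^*)=0$, it is nonnegative. We denote its zero set in $[0,c]$ by $[x_-,x_+]$.

In the whole job case, $\ell$ is linear between integers and $D_N$ has atoms at $\lfloor x^*\rfloor$ and $\lceil x^*\rceil$. These two points are therefore $x_-$ and $x_+$. In the divisible case, $\ell''(x^*)>0$ and $x_-=x_+=x^*$. In both cases,

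$$c-x_+>x^*-x_-.\tag{2}$$

Given a policy, let $F_t$ be the number of routine arrivals on day $t$ that are not processed on that day, and let $r_t$ be the number of these that are rejected. Let $g_t$ be the number of urgent arrivals on day $t$ that are booked on later days, and put

$$e_t=|F_t-F(y_t,d_t)|+r_t+g_t.$$

The *backlog* $Q_t\le cS$ is the number of routine jobs on the calendar at the start of day $t$. The urgent jobs booked ahead for day $t$ have average $\langle g_t\rangle$, so

$$Q_{t+1}-Q_t=F(y_t,d_t)-(c-y_t)+\epsilon_t,\qquad\langle|\epsilon_t|\rangle\le\langle e_t\rangle.\tag{3}$$

We let $R_0$ be the average daily penalty minus $V$, and $H$ be the average daily holding cost. The *regret* is $R=R_0+H$.

**Proposition 1** *Every policy satisfies $R_0\ge\langle\ell(y_t)\rangle+\min\{p,b_N-p\}\langle e_t\rangle$. Every plain policy satisfies $R_0=\langle\ell(y_t)\rangle+(b_N-p)\langle r_t\rangle$.*

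**Proof** Let $P_i$ be the number of arrivals on day $t$ with priority index at most $i$ that are not processed on that day. We have $P_i\ge[D_i-y_t]^+$ and $P_N=P_{N-1}+F_t$, so that

$$P_{N-1}\ge[D_{N-1}-y_t]^++[F(y_t,d_t)-F_t]^+.$$

The penalty on day $t$ is $\sum_{i<N}(b_i-b_{i+1})P_i+b_NP_{N-1}+b_Nr_t$. Since the calendar is bounded, we have $\langle F_t-r_t+g_t-(c-y_t)\rangle=0$. Adding $p$ times this identity to the average penalty, we obtain

$$R_0\ge\big\langle\ell(y_t)+b_N[F(y_t,d_t)-F_t]^++p\,(F_t-F(y_t,d_t))+(b_N-p)\,r_t+p\,g_t\big\rangle.$$

This gives the first claim. For a plain policy, all inequalities are equalities, $F_t=F(y_t,d_t)$ and $g_t=0$. □

## 3 RISING PROTECTION LEVELS

**Proposition 2** *Every rising policy satisfies $R_0\ge k/(1+\langle Q_t\rangle)$. In particular, $R\ge k/S$.*

**Proof** Let $y_t^\circ$ be the capacity at the start of day $t$ under the plain policy with the same $\lambda_2,\dots,\lambda_S$ and the same arrivals. Lemmas 7-10 in Appendix A show that either $R_0\ge k$, in which case we are done, or there is a process $\hat y_t$ for which the following statements hold.

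(S.1) We have $\langle|y_t-y_t^\circ|\rangle\le CR_0$.

(S.2) We have $\langle|y_t^\circ-\hat y_t|\rangle\le CR_0$.

(S.3) For every integer $L\ge1$, the sum $\Sigma_t=\sum_{u=t}^{t+L-1}[F(\hat y_u,d_u)-(c-\hat y_u)]$ satisfies $\langle|\Sigma_t|\rangle\ge k_1\sqrt L$. The constant $k_1>0$ does not depend on $L$, $S$ or the policy.

The map $x\mapsto F(x,d)+x$ is 1-Lipschitz. By (3), Proposition 1, (S.1) and (S.2), we have $\langle|Q_{t+L}-Q_t-\Sigma_t|\rangle\le CLR_0$. Then (S.3) gives

$$k_1\sqrt L\le2\langle Q_t\rangle+CLR_0.$$

We choose $L=\lceil1+(4\langle Q_t\rangle/k_1)^2\rceil$, so that $2\langle Q_t\rangle\le k_1\sqrt L/2$. It follows that $R_0\ge k_1/(2C\sqrt L)\ge k/(1+\langle Q_t\rangle)$. □

If jobs may be split, then the order $1/S$ for $R_0$ is attained by the plain policy with $\lambda_s=x^*$ for all $s\ge2$. Under this policy, $m(y_t)=0$ unless $Q_t<a$, and $r_t=0$ unless $Q_{t+1}=a(S-1)$. Squaring the identity $Q_{t+1}+r_t=Q_t+F(y_t,d_t)-(c-y_t)$ and averaging gives $2a(S-1)\langle r_t\rangle\le C$. Moreover, $\langle m(y_t)\rangle=\langle r_t\rangle$, and $\ell(y_t)\le Cm(y_t)$ because $y_t\ge x^*$. Hence, $R_0\le C/S$. No rising schedule improves on the order achieved by a single number.

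## 4 FALLING PROTECTION LEVELS WITH WHOLE JOBS

Consider a falling policy. After the decisions of a given day, we call a future day *closed* if its remaining capacity is at most the level for its lead. This level can only increase as the day approaches, so a closed day stays closed and receives no more advance bookings. A booking on any day closes all earlier future days. Therefore, the calendar consists of closed days, followed by at most one partly booked open day, followed by empty days.

A day that closes at lead $s$ was open at lead $s+1$ or was empty. Its remaining capacity consequently lies in $[\lambda_{s+1},\lambda_s]$, where we read $\lambda_{S+1}$ as $\lambda_S$. In particular, $y_t\ge\lambda_S$ always holds, and $y_t>\lambda_2$ holds exactly when day $t$ never closed.

**Proposition 3** *In the whole job case, let $K$ be an integer with $2\le K\le S/2$. The falling policy with*

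$$\lambda_s=\lceil x^*\rceil\ \text{ for }2\le s\le K,\qquad\lambda_s=\lfloor x^*\rfloor\ \text{ for }s>K$$

*books only whole jobs and satisfies $R_0\le Ce^{-kK}$ and $R\le C(e^{-kK}+h_{2K})$. On the other hand, every policy satisfies $R_0\ge ke^{-CS}$.*

**Proof** The levels are integers, so the decisions are integers. We have $m(\lfloor x^*\rfloor)<0<m(\lceil x^*\rceil)$. Let $E_t$ be the event that a routine job is rejected or booked at a lead above $2K$ on day $t$. Lemma 11 in Appendix B, with $K'=J=K$, gives

$$\langle\mathbf 1(y_t>\lceil x^*\rceil)\rangle+\langle\mathbf 1(E_t)\rangle\le Ce^{-kK}.$$

Since $\ell$ vanishes between the two levels, $\langle\ell(y_t)\rangle\le Ce^{-kK}$. The Cauchy-Schwarz inequality gives $\langle d_{Nt}\mathbf 1(E_t)\rangle\le Ce^{-kK}$. This quantity bounds $\langle r_t\rangle$, and $H\le h_{2K}\mathbb E\{d_N\}+b_N\langle d_{Nt}\mathbf 1(E_t)\rangle$. The upper bounds follow from Proposition 1.

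For the lower bound, $x_+<c$ implies that $\ell(x)+c-x\ge k$ on $[0,c]$. If no routine job arrives during the $S-1$ days before day $t$, then all $c-y_t$ jobs booked ahead for day $t$ are urgent. Therefore, $\langle\ell(y_t)\rangle+\langle g_t\rangle\ge k\,\mathbb P\{d_N=0\}^{S-1}$, and Proposition 1 applies. □

**Corollary 4** *In the whole job case, the following regret bounds hold for large $S$ in the first row and for small $h>0$ in the other rows.*

| Holding cost $h_s$ | Booking horizon | Every rising policy | One downward step |
|---|---|---|---|
| $0$ | $S$ | $\ge k/S$ | $\le Ce^{-kS}$ |
| $h\,(s-1)$ | $C\log(1/h)\le S\le b_N/h$ | $\ge k\sqrt h$ | $\le Ch\log(1/h)$ |
| $h\,(1.25^{s-1}-1)$ | largest $S$ with $h_S\le b_N$ | $\ge k/\log(1/h)$ | $\le Ch^k$ |

**Proof** The lower bounds follow from Proposition 2. In the second row we use $H=h\langle Q_t\rangle$, and in the third row $S$ is of order $\log(1/h)$. The upper bounds follow from Proposition 3. In the three rows, we take $K$ to be $\lfloor S/2\rfloor$, the integer part of a large multiple of $\log(1/h)$, and $\lfloor S/4\rfloor$. □

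The third row uses the growth rate of the holding costs in the experiments of Erdelyi and Topaloglu (2008).

## 5 FALLING PROTECTION LEVELS WITH DIVISIBLE JOBS

In the divisible case, every deviation from $x^*$ has a cost, and we use a curve in place of a step. We assume that

$$h_s=S^{-2}\,\phi\big((s-1)/S\big),\tag{4}$$

where $\phi$ is convex, nondecreasing and continuously differentiable on $[0,1]$, with $\phi(0)=0$. At this scale, the holding costs and the booking horizon both affect the leading term of the regret. We allow $\phi=0$, and constants may now depend on $\phi$. We let

$$A=\ell''(x^*),\quad\beta=m'(x^*),\quad\sigma^2=\operatorname{Var}F(x^*,d),\quad\rho=\frac{\sigma^2}{a\beta},\quad\Gamma=\frac{A\rho^2}{2}.$$

The variance is positive by (A.2). Let $\mathcal E$ be the smallest eigenvalue of

$$-\Gamma\psi''+a\,\phi\,\psi=\mathcal E\psi,\qquad\psi(0)=\psi(1)=0.$$

We take its eigenfunction $\psi$ to be positive on $(0,1)$, so that $\psi'(0)>0>\psi'(1)$, and we put $w=\psi'/\psi$.

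The function $\psi^2w'=\psi\psi''-(\psi')^2$ has derivative $a\phi'\psi^2/\Gamma\ge0$ and is negative at 1. Therefore, $w$ decreases strictly from $+\infty$ to $-\infty$. It satisfies $-\Gamma(w'+w^2)+a\phi=\mathcal E$. For $|\delta|<1/4$, we define

$$w^\delta(q)=\frac1{1-2\delta}\,w\Big(\frac{q-\delta}{1-2\delta}\Big),\qquad\delta<q<1-\delta.$$

Since $\phi$ is Lipschitz, on the part of this interval that lies in $[0,1]$ we have

$$\big|-\Gamma\big((w^\delta)'+(w^\delta)^2\big)+a\phi-\mathcal E\big|\le C|\delta|.\tag{5}$$

To define the policy, we take $\delta=1/\log S$ and $M=(\log S)^3$. We let $w_S(q)$ equal $M$ for $q\le\delta$, equal $-M$ for $q\ge1-\delta$, and equal $w^\delta(q)$ truncated to $[-M,M]$ in between.

**Proposition 5** *In the divisible case with holding costs (4), the infimum of $S^2R$ over all policies converges to $\mathcal E$ as $S\to\infty$. For large $S$, the plain policy with*

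$$\lambda_s=x^*+\frac{\rho}{S}\,w_S(s/S),\qquad s=2,\dots,S,\tag{6}$$

*is falling, and it satisfies $S^2R\to\mathcal E$.*

**Proof** The function $w_S$ is nonincreasing and $M/S\to0$, so the policy is falling for large $S$. Lemma 12 in Appendix C shows that $S^2R\ge\mathcal E-o(1)$ uniformly over all policies. Lemma 13 in Appendix D shows that the policy (6) satisfies $S^2R\le\mathcal E+C/\log S$. □

When $\phi=0$, we have $\psi(q)=\sin\pi q$. Away from the two ends of the booking horizon, the levels are then

$$\lambda_s=x^*+\frac{\pi\sigma^2}{a\beta S}\cot\frac{\pi s}{S}+o(1/S),$$

and the regret is asymptotic to $\pi^2A\sigma^4/(2a^2\beta^2S^2)$. By Proposition 2, the regret of every rising policy is larger by a factor at least of order $S$.

## 6 CONCLUSIONS

We studied the shape of good protection levels when urgent jobs cannot wait and routine jobs are patient. Under our assumptions, rising levels do no better in order than a constant level. Falling levels use the lead time as a measurement of the backlog, and in the divisible case they match the optimal policy up to the constant in the regret. In this regime, a search over protection levels should not be constrained to rising ones.

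Our results do not contradict the levels computed by Erdelyi and Topaloglu (2008), whose base problem has a short booking horizon and lets every priority wait. We have not treated several priorities that can wait, and we have not identified the optimal exponent in the whole job case. The proof of Proposition 2 also uses the fact that the levels depend only on the lead, so it does not cover levels that vary with the date.

## A TECHNICAL APPENDIX: STATEMENTS (S.1)-(S.3)

We refer to the routine decisions in (1) at leads $2,\dots,S$ as a *sweep*. Its inputs are a vector of capacities and a number of jobs, and its outputs are the remaining capacities and the remaining jobs. The output at lead $s$ does not depend on the capacities at later leads. The next lemma is an instance of the principle in Crandall and Tartar (1980).

**Lemma 6** *The remaining capacities after a sweep are nondecreasing in the input capacities and nonincreasing in the number of jobs. A sweep is nonexpansive in the norm $\|\cdot\|_1$.*

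**Proof** Suppose that $j$ jobs meet capacity $x$ with level $\lambda$. We record the number of jobs with a negative sign. One step of the sweep maps $(x,-j)$ to

$$\big(\max\{x-j,\min\{x,\lambda\}\},\ \min\{0,[x-\lambda]^+-j\}\big).$$

Both outputs are nondecreasing in $x$ and $-j$, and they sum to $x-j$. Thus, changing one input moves the two outputs in the same direction, by a total equal to the change. Both claims follow by composing the steps. □

We now fix a rising policy and mark its plain version with $\circ$.

**Lemma 7** *We have $\langle|y_t-y_t^\circ|\rangle\le CR_0$ and $\langle\ell(y_t^\circ)\rangle\le CR_0$.*

**Proof** Let $\Delta_t=\sum_s|x_{st}-x_{st}^\circ|$. The original policy removes $g_t$ units of future capacity and then sweeps with $F_t$ jobs. By Lemma 6,

$$\Delta_{t+1}\le\Delta_t-|y_t-y_t^\circ|+e_t+|F(y_t,d_t)-F(y_t^\circ,d_t)|.$$

Since $F(\cdot,d)$ is monotone and $m'\ge\beta_0$, the conditional mean of the last term is at most $(1-\beta_0)|y_t-y_t^\circ|$. Averaging gives $\beta_0\langle|y_t-y_t^\circ|\rangle\le\langle e_t\rangle$. We conclude by Proposition 1 and the Lipschitz property of $\ell$. □

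By (2), we can fix $\eta>0$ such that

$$k_0:=c-x_+-(x^*-x_-)-4\eta>0.$$

We let $\Lambda=x_++2\eta<c$. On the part of $[0,c]$ outside $(x_--\eta,x_++\eta)$, the function $\ell$ is at least a positive constant. We also note that under a plain rising policy, the capacity of a future day is never below the level for its current lead.

**Lemma 8** *If $\lambda_2\notin[x_--2\eta,\Lambda]$, then $R_0\ge k$.*

**Proof** Choose $\tau>0$ with $\mathbb P\{d_N\ge c+\tau\}>0$. When $d_{Nt}\ge c+\tau$, at least $c+\tau-y_t^\circ$ jobs enter the sweep, so $\lambda_2\le y_{t+1}^\circ\le\max\{\lambda_2,y_t^\circ-\tau\}$. After $\lceil c/\tau\rceil$ consecutive such days, the current day starts with capacity $\lambda_2$. Hence, $\langle\ell(y_t^\circ)\rangle\ge k\,\ell(\lambda_2)\ge k$, and Lemma 7 applies. □

From now on, we assume that $\lambda_2\in[x_--2\eta,\Lambda]$, and we let $K\ge2$ be the largest lead with $\lambda_K\le\Lambda$. We define a *shadow calendar* with leads $1,\dots,K$. It sees the same arrivals and uses the same plain rule. However, each new day enters at lead $K$ with capacity $\lambda_K$, and the $\hat r_t$ routine jobs that do not fit on day $t$ are discarded. It starts in the *full state* $(\lambda_2,\dots,\lambda_K,\lambda_K)$.

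We let $\hat y_t\ge\lambda_2$ be the shadow capacity at lead 1 at the start of day $t$. By Lemma 6 and induction, after every sweep the shadow capacity at each lead $s\in\{2,\dots,K\}$ lies between $\lambda_s$ and the capacity under the plain policy.

**Lemma 9** *We have $\langle\mathbf 1(y_t^\circ\ne\hat y_t)\rangle\le CR_0$, so that (S.2) holds.*

**Proof** Fix a day $n>K$. Suppose that the plain policy makes a booking for day $n+1$ on some day $t\in\{n-K+1,\dots,n-1\}$. That sweep leaves each of the days $t+1,\dots,n$ exactly at its level. These days have leads at most $K$, so the shadow calendar leaves them at the same levels. Their subsequent evolution does not depend on later days, and we obtain $y_n^\circ=\hat y_n$.

Therefore, if $y_n^\circ\ne\hat y_n$, then all bookings for day $n+1$ made before day $n$ had leads above $K$. The levels at those leads exceed $\Lambda$, so $x_{2n}^\circ>\Lambda$. If in addition $d_{Nn}\le\eta$, then $y_{n+1}^\circ>x_++\eta$. Since $d_n$ is independent of $(y_n^\circ,\hat y_n)$,

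$$\mathbb P\{d_N\le\eta\}\,\mathbb P\{y_n^\circ\ne\hat y_n\}\le\mathbb P\{y_{n+1}^\circ>x_++\eta\}\le C\,\mathbb E\{\ell(y_{n+1}^\circ)\}.$$

The result follows from (A.2) and Lemma 7. □

**Lemma 10** *Statement (S.3) holds.*

**Proof** On day $t$, the total capacity of the shadow calendar changes by $\lambda_K-\hat y_t-F(\hat y_t,d_t)+\hat r_t$. This change has average zero. Using $m(x)\ge-[x^*-x]^+$, we obtain

$$\langle\hat r_t\rangle=\langle m(\hat y_t)\rangle+c-\lambda_K\ge-(x^*-x_-+2\eta)+c-\Lambda=k_0.$$

Since $\hat r_t\le d_{Nt}$, the Cauchy-Schwarz inequality gives $\langle\mathbf 1(\hat r_t>0)\rangle\ge k_0^2/\mathbb E\{d_N^2\}$. We call day $t$ *special* if $\hat r_{t-1}>0$ and $d_{Nt}>c$. The frequency of special days is at least a positive constant.

On a special day, the shadow calendar starts in the full state, and its future days have room for $\lambda_K-\lambda_2$ jobs. The number of jobs that enter the sweep is

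$$F(\lambda_2,d_t)=d_{Nt}-[\lambda_2-D_{N-1,t}]^+>c-\lambda_2>\lambda_K-\lambda_2.$$

Hence, $\hat r_t>0$ and the next state is full, whatever the value of $d_{Nt}$ above $c$.

We may therefore draw the routine arrivals on special days from a separate independent sequence with the law of $d_N$ given $d_N>c$. This sequence affects neither the shadow states nor the set of special days. We condition on all other randomness and let $\nu$ be the number of special days among $t,\dots,t+L-1$. Then $\Sigma_t=X-z$, where $z$ is a constant and $X$ is a sum of $\nu$ independent variables with this law.

The law is nondegenerate by (A.2). If $X'$ is an independent copy of $X$ and $Z=X-X'$, then $\mathbb EZ^2\ge k\nu$ and $\mathbb EZ^4\le C\nu^2$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ gives

$$\mathbb E|X-z|\ge\tfrac12\,\mathbb E|Z|\ge k\sqrt\nu\ge k\nu/\sqrt L.$$

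The average of $\nu$ is at least $kL$, and the result follows. □

## B TECHNICAL APPENDIX: THE TWO ENDS OF THE CALENDAR

We use the following bound of Kingman (1964). Suppose that $W_1$ is a constant and $W_{t+1}\le[W_t+\zeta_t]^+$, where the $\zeta_t$ are independent and identically distributed with negative mean. If $\theta>0$ and $\mathbb E\{e^{\theta\zeta_t}\}\le1$, then $\limsup_t\mathbb P\{W_t\ge z\}\le e^{-\theta z}$ for all $z\ge0$.

**Lemma 11** *Consider a falling policy with $\lambda_s=\lambda^+$ for $2\le s\le K$ and $\lambda_s=\lambda^-$ for $s>K'$, where $2\le K\le K'$. Suppose that $c-\lambda^+\ge\min\{1,a/2\}$, $m(\lambda^+)\ge\varepsilon$ and $m(\lambda^-)\le-\varepsilon$ for some $\varepsilon>0$. Let $1\le J\le S-K'$, and let $E_t$ be the event that a routine job is rejected or booked at a lead above $K'+J$ on day $t$. Then*

$$\langle\mathbf 1(y_t>\lambda^+)\rangle\le Ce^{-k\varepsilon K},\qquad\langle\mathbf 1(E_t)\rangle\le Ce^{-k\varepsilon J}.$$

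**Proof** We define

$$\zeta_t^+=c-\lambda^+-F(\lambda^+,d_t),\qquad\zeta_t^-=F(\lambda^-,d_t)-(c-\lambda^-).$$

Both have mean at most $-\varepsilon$ and absolute value at most $c+d_{Nt}$. By (A.1), $\mathbb E\{e^{\theta\zeta_t^\pm}\}\le1-\theta\varepsilon+C\theta^2$ for $0<\theta\le\theta_0/2$. Since $\varepsilon\le c$, Kingman's bound applies with $\theta=k\varepsilon$.

Let $Y_t=\sum_{s=1}^K[x_{st}-\lambda^+]^+$. At least $F(\lambda^+,d_t)-[y_t-\lambda^+]^+$ jobs enter the sweep, and they first use the room at leads $2,\dots,K$. The day that next moves to lead $K$ contributes at most $c-\lambda^+$. Therefore,

$$Y_{t+1}\le[Y_t-F(\lambda^+,d_t)]^++c-\lambda^+.$$

Thus, $W_t=Y_t-(c-\lambda^+)$ satisfies $W_{t+1}\le[W_t+\zeta_t^+]^+$. If $y_t>\lambda^+$, then day $t$ never closed, all later days are empty and $W_t\ge(K-2)(c-\lambda^+)$. This proves the first bound.

Next, let $X_t$ be the number of jobs booked at leads above $K'$ at the start of day $t$. Since $y_t\ge\lambda^-$, the sweep adds at most $F(\lambda^-,d_t)$ jobs to these leads. If any job then has a lead above $K'+1$, the day at lead $K'+1$ is closed and holds $c-\lambda^-$ jobs, which leave the count on the next day. Otherwise, $X_{t+1}=0$. Hence, $X_{t+1}\le[X_t+\zeta_t^-]^+$. On $E_t$, all days up to lead $K'+J$ are closed, so $X_{t+1}\ge(J-1)(c-\lambda^-)$. This proves the second bound. □

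## C TECHNICAL APPENDIX: LOWER BOUND IN PROPOSITION 5

In the last two appendices, we write

$$\xi_t=y_t-x^*,\qquad q_t=\frac{Q_t}{aS},\qquad\Delta Q_t=Q_{t+1}-Q_t,\qquad\gamma=\frac{A\sigma^2}{\beta^2}.$$

We have $\gamma\beta/a=A\rho$ and $\gamma\sigma^2/(2a^2)=\Gamma$. The increments $\Delta Q_t$ are bounded by a constant, because $d_N$ is bounded.

For $x=x^*+\xi\in[0,c]$, the assumptions on the densities give $\ell(x)=A\xi^2/2+O(|\xi|^3)$ and $m(x)=\beta\xi+O(\xi^2)$. By convexity, we also have $\ell(x)\ge k\xi^2$. Completing the square, for any real $v$ we obtain

$$\ell(x)-\frac{\gamma\,v\,m(x)}{aS}=\frac A2\Big(\xi-\frac{\rho v}S\Big)^2-\frac{\Gamma v^2}{S^2}+O\Big(|\xi|^3+\frac{|v|\,\xi^2}S\Big).\tag{7}$$

**Lemma 12** *Uniformly over all policies, $S^2R\ge\mathcal E-o(1)$.*

**Proof** We may assume that no urgent job is booked ahead. Indeed, rejecting those jobs and keeping all other decisions is feasible and has the same cost. We may also assume that $S^2R\le\mathcal E+1$. Proposition 1 then gives $\langle\xi_t^2\rangle+\langle e_t\rangle\le C/S^2$.

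Fix $\delta\in(-1/4,0)$. The function $w^\delta$ is continuously differentiable on $[0,1]$. Let $v$ be a continuously differentiable function on $[0,c/a]$ that agrees with it there, and let $f'=-\gamma v$. The error terms below may depend on $\delta$, but not on the policy.

By (3), $\Delta Q_t$ differs from $F(x^*,d_t)-a$ by at most $|\xi_t|+|\epsilon_t|$. The variable $F(x^*,d_t)-a$ is independent of $q_t$ and has second moment $\sigma^2$. Taylor's formula, the uniform continuity of $v'$ and (3) give

$$0=\langle f(q_{t+1})-f(q_t)\rangle=-\frac{\gamma\langle v(q_t)\,m(y_t)\rangle}{aS}-\frac{\Gamma\langle v'(q_t)\rangle}{S^2}+o(S^{-2}).\tag{8}$$

With $v=v(q_t)$, the left side of (7) is at least $k\xi^2-O(|\xi|/S)$, so it is nonnegative unless $\xi=O(1/S)$. Hence, (7) shows that it is always at least $-\Gamma v(q_t)^2/S^2-O(S^{-3})$. Adding (8) to $\langle\ell(y_t)\rangle$ and letting $G=-\Gamma(v'+v^2)$, we obtain

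$$S^2R_0\ge\langle G(q_t)\rangle-o(1).\tag{9}$$

We now bound the holding cost. A job booked at lead $s$ has leads $s-1,\dots,1$ at the start of the following days, so

$$H=\Big\langle\sum_{s=1}^{S-1}(h_{s+1}-h_s)(c-x_{st})\Big\rangle.$$

Let $\bar q_t=(aS)^{-1}\sum_{s=1}^{S-1}\min\{a,c-x_{st}\}\in[0,1]$. Bookings are never removed, so $c-x_{st}\le a-\xi_{t+s-1}$. Therefore, $\langle|q_t-\bar q_t|\rangle\le\langle|\xi_t|\rangle/a=O(1/S)$.

The increments $h_{s+1}-h_s$ are nonnegative and nondecreasing. The sum in $H$ is thus at least its value when $aS\bar q_t$ jobs are packed into the earliest days at $a$ jobs per day. This value is at least $aS^{-2}\phi(\lfloor S\bar q_t\rfloor/S)$. It follows that $S^2H\ge a\langle\phi(\bar q_t)\rangle-o(1)$.

Since $G$ is uniformly continuous, we may replace $q_t$ by $\bar q_t$ in (9). By (5),

$$S^2R\ge\langle G(\bar q_t)+a\phi(\bar q_t)\rangle-o(1)\ge\mathcal E-C|\delta|-o(1),$$

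where $C$ does not depend on $\delta$. We let $S\to\infty$ and then $\delta\to0$. □

## D TECHNICAL APPENDIX: UPPER BOUND IN PROPOSITION 5

**Lemma 13** *For large $S$, the policy (6) satisfies $S^2R\le\mathcal E+C/\log S$.*

**Proof** We use $\tilde O(\cdot)$ to hide powers of $\log S$, and call a quantity *negligible* if it decays faster than every power of $S$. We set $\phi(q)=\phi(1)$ for $q>1$ and define

$$B(q)=\Gamma w_S(q)^2-a\phi(q)+\mathcal E+C/\log S.$$

For almost every $q\ge0$,

$$-\Gamma w_S'(q)\le B(q).\tag{10}$$

Where $|w_S|<M$, this is (5). Where $w_S$ is truncated, it holds for large $S$ because $M\to\infty$. By (5), the functions $w_S$ and $B$ and their Lipschitz constants are all $\tilde O(1)$.

*Step 1: The ends of the calendar are rarely reached.* Call day $t$ *exceptional* if it never closed or if $r_t>0$. We apply Lemma 11 with $\lambda^\pm=x^*\pm\rho M/S$, $\varepsilon=\beta_0\rho M/S$, $K=J=\lfloor S/\log S\rfloor$ and $K'=S-K$. The frequency of exceptional days is at most $Ce^{-k(\log S)^2}$. It is negligible, and so is $\langle r_t\rangle$. On all other days, $|\xi_t|\le\rho M/S$. Hence,

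$$\langle|\xi_t|^j\rangle=\tilde O(S^{-j}),\qquad j=1,2,3.\tag{11}$$

*Step 2: The capacity left on a day tracks the current backlog.* The variables $\mu_u=F(y_u,d_u)-(c-y_u)-m(y_u)$ are bounded martingale differences. Call a day $t>S$ *regular* if none of the days $t-S,\dots,t$ is exceptional and every sum of consecutive $\mu_u$ over these days is at most $\sqrt S\log S$ in absolute value. By Step 1, the Azuma-Hoeffding inequality and a union bound, irregular days have negligible frequency.

A regular day $t$ closed at some lead $s$, on day $u=t-s+1$. After the decisions of day $u$, the $s-1$ days $u+1,\dots,t$ are closed and each holds $a+O(M/S)$ jobs. Later days hold only jobs that arrived on day $u$, since an earlier booking there would have closed day $t$ sooner. Therefore, $Q_{u+1}=as+O(M)$.

For $u<n<t$, we have $\Delta Q_n=\mu_n+O(M/S)$. Regularity gives $Q_t=as+\tilde O(\sqrt S)$, which means that $q_t=s/S+\tilde O(S^{-1/2})$. Since $y_t\in[\lambda_{s+1},\lambda_s]$, (6) yields $\xi_t=\rho w_S(q_t)/S+\tilde O(S^{-3/2})$. Consequently,

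$$\big\langle(\xi_t-\rho w_S(q_t)/S)^2\big\rangle=\tilde O(S^{-3}).\tag{12}$$

*Step 3: The penalties.* Let $f'=-\gamma w_S$. Taylor's formula with integral remainder and (10) give

$$f(q_{t+1})-f(q_t)\le-\frac{\gamma\,w_S(q_t)\,\Delta Q_t}{aS}+\frac{B(q_t)\,(\Delta Q_t)^2}{\sigma^2S^2}+\tilde O(S^{-3}).$$

We have $\Delta Q_t=\mu_t+m(y_t)-r_t$, and this differs from $F(x^*,d_t)-a$ by at most $|\xi_t|+r_t$. Averaging and using Step 1, we obtain

$$0\le-\frac{\gamma\langle w_S(q_t)\,m(y_t)\rangle}{aS}+\frac{\langle B(q_t)\rangle}{S^2}+\tilde O(S^{-3}).$$

We add $\langle\ell(y_t)\rangle$ to both sides and apply (7), (11) and (12). The terms in $\Gamma w_S(q_t)^2$ cancel. By Proposition 1,

$$S^2R_0\le\mathcal E-a\langle\phi(q_t)\rangle+C/\log S+\tilde O(1/S).\tag{13}$$

*Step 4: The holding costs.* If a job is booked at lead $s$ on day $t$, then the days at leads $2,\dots,s-1$ are closed. Thus, $Q_{t+1}\ge(s-2)(a-\rho M/S)$, which gives $(s-1)/S\le q_t+\tilde O(1/S)$. At most $F(y_t,d_t)$ jobs are booked ahead, and the conditional mean of this number is at most $a+|\xi_t|$. By (4) and (11),

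$$S^2H\le a\langle\phi(q_t)\rangle+\tilde O(1/S).$$

Adding this inequality to (13) completes the proof. □
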